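# Learning Conditional Preference Networks from Arbitrary Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Koriche and Zanuttini proved that acyclic conditional preference networks (CP-nets) can be identified with equivalence and membership queries, provided that every counterexample is a *swap*, a pair of outcomes differing in one attribute. We remove this proviso. Every acyclic CP-net of size $s$ over $n$ Boolean attributes, complete or not and of any in-degree, can be identified from arbitrary counterexamples with $s+1$ equivalence queries and $O(ns+s^3)$ membership queries. If the counterexamples happen to be swaps, the original bounds are recovered. For complete consistent CP-nets we also remove acyclicity, with a polynomial-time learner that asks $s^{2+o(1)}\log n$ queries.

Three lower bounds delimit these results. First, acyclic CP-nets require $\Omega(ns/\log^2 n)$ queries, even when counterexamples differ in at most two attributes. Our bound is therefore quasi-optimal for $s\le\sqrt n$. Second, if one-way functions exist, no learner for the whole acyclic class runs in polynomial time. Third, cyclic CP-nets with incomplete tables are not learnable even from swaps, which answers a question of Koriche and Zanuttini.

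**Key words:** preference elicitation, CP-net, exact learning, attribute efficiency, query complexity

## 1. Introduction

A CP-net [6] describes preferences over a combinatorial domain by local rules. Each rule says which value of an attribute is preferred, given the values of its parents and all else being equal. One outcome dominates another if a sequence of such local improvements leads from the second to the first.

Koriche and Zanuttini [14] studied the elicitation of CP-nets in Angluin's model [2]. The learner may ask whether one outcome dominates another. It may also propose a network, and it receives a counterexample if the proposal is wrong. Their main theorem identifies any acyclic CP-net of size $s$ with $e$ edges using $s+1$ equivalence queries and $e\lceil\log n\rceil$ membership queries, on the assumption that all counterexamples are swaps.

A learner can choose to ask only about swaps, but it does not choose its counterexamples. A user who objects to the ranking of two products need not know which local rule is at fault. The faulty rule may even concern an attribute on which the two products agree. To our knowledge, arbitrary counterexamples have been handled only for tree-structured networks [14]. They can be avoided by using membership queries alone [1], but the cost is then exponential in the in-degree and at least linear in $n$.

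We show that swaps are not needed for polynomial query complexity, and we determine what giving them up costs in attribute efficiency and in time. In the following table, counterexamples are arbitrary.

| Targets | Upper bounds | Lower bounds |
|---|---|---|
| Acyclic | $O(ns+s^3)$ queries, polynomial space (Thm. 1) | $\Omega(ns/\log^2 n)$ queries (Thm. 4); superpolynomial time if one-way functions exist (Thm. 6) |
| Polytrees; acyclic of bounded depth | polynomial time (Thm. 2) | depth two is not attribute-efficiently learnable (Thm. 4) |
| Complete and consistent, possibly cyclic; acyclic of in-degree $O(\log s)$ | $\mathrm{poly}(s)\log n$ queries, polynomial time (Thm. 3) | |
| Consistent, possibly cyclic and incomplete | | $s^{\Omega(\log s)}$ queries of polynomial size (Thm. 5) |

Theorem 1 contains the result of [14] on acyclic networks, and Theorem 3 contains its result on trees, with the same query bounds.

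Sections 2 and 3 give the background. Section 4 treats acyclic networks, and Section 5 treats networks that are complete or have small in-degree. The lower bounds are proved in Section 6. Section 7 discusses related work and open problems.

## 2. Conditional Preference Networks

There are $n\ge2$ Boolean variables, and an *outcome* assigns a value to each. A variable *rises* when it goes from 0 to 1 and *falls* when it goes from 1 to 0. Logarithms are in base 2.

A *CP-net* $N$ is a digraph on a subset of the variables, called *relevant*, with a table for each node $x$. For each assignment to the parents of $x$, the table holds at most one *rule*: either "$x$ may rise" or "$x$ may fall". The network is *complete* if every table has a rule for every assignment. Its *size* is the number of rules plus the number of edges.

We write $u\to_N v$, and speak of a *flip*, if $v$ results from $u$ by changing one variable as a rule allows. An *improving sequence* is a path of flips, and $u\leadsto_N v$ means that there is one, possibly empty, from $u$ to $v$. For $u\neq v$, this is the statement that $v$ dominates $u$. The network is *consistent* if its flips form no cycle. Acyclic networks are consistent [6].

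**Lemma 1.** Let $N$ be acyclic, or complete and consistent. If $(u,v)$ is a swap, then $u\leadsto_N v$ if and only if $u\to_N v$.

*Proof.* The acyclic case is [14, Lemma 1]. In the other case, $u\leadsto_N v$ implies that the swapped variable is relevant. Completeness gives $u\to_N v$ or $v\to_N u$, and consistency excludes the latter. □

**Example 1.** Let $a$ rise unconditionally. Let $y$ rise when $a=0$ and fall when $a=1$, and let $x$ rise when $y=1$. In the order $ayx$, we have $000\to010\to011\to111\to101$. The two endpoints agree on $y$, although every improving sequence between them changes $y$.

## 3. Exact Learning with Queries

The target is an unknown consistent network $N^*$, taken of minimum size in the class under study and without isolated nodes whose tables are empty. It has $r$ rules, $e$ edges, size $s=r+e$, and $m\le s$ relevant variables. We omit the subscript of $\to$ and $\leadsto$ for the target.

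An *example* is a pair $(u,v)$ of distinct outcomes. A *membership query* asks whether $u\leadsto v$. An *equivalence query* presents a CP-net $N$ and returns an example on which $\leadsto_N$ and $\leadsto$ disagree, if there is one. This counterexample is *positive* if $u\leadsto v$ and *negative* otherwise. The learner knows only $n$ and must output a network with the same dominance relation as $N^*$. It is *attribute-efficient* if its number of queries is polynomial in $s$ and $\log n$.

Our algorithms use two published results.

**Fact 1** ([14, Lemma 4 and Theorem 2]). There is a deterministic polynomial-time algorithm that identifies any acyclic target from swap counterexamples, with at most $s+1$ equivalence queries and $e\lceil\log n\rceil$ membership queries. Its hypotheses are acyclic, have size at most $s$, and use only relevant variables of the target.

A set of outcomes is *$\kappa$-universal* if every assignment to at most $\kappa$ variables extends to one of its members.

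**Fact 2** ([16]). For $1\le\kappa\le n$, a $\kappa$-universal set $U_\kappa$ of size $2^\kappa\kappa^{O(\log\kappa)}\cdot O(\log n)$ can be constructed in time polynomial in $n$ and this bound.

We let $U_1$ consist of the two constant outcomes. By taking unions, we may assume $U_1\subseteq U_2\subseteq\cdots$.

## 4. Learning Acyclic CP-nets from Arbitrary Counterexamples

We run the algorithm of Fact 1 and convert each counterexample into a swap counterexample before passing it on.

### 4.1. Learning with Polynomially Many Queries

A negative counterexample is handled by bisecting an improving sequence of the hypothesis. For a positive counterexample $(u,v)$, the relevant sequence belongs to the target. It is unknown, and it may be too long to follow with queries. We therefore walk along flips of the hypothesis *without asking anything*, guided by the majority vote of the candidate targets. Queries are spent only where the walk stops.

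Fix a standard binary encoding of networks. Listing the relevant variables, the adjacency matrix and the rules gives $N^*$ a code of length
$$\ell^*=O(m\log n+ms).$$
The learner keeps an integer $\ell$, initially 1, and a set $K$ of variables, initially empty. Both persist between calls. Let $V$ be the set of acyclic networks with codes of length at most $\ell$ that agree with all membership answers so far. Whenever $V$ is empty, $\ell$ is doubled.

**Procedure Localize$(N,u,v)$**

1. If $(u,v)$ is a swap, return it. Otherwise ask whether $u\leadsto v$.
2. If the answer is no, take an improving sequence of $N$ from $u$ to $v$. While it has more than one flip, ask whether its first outcome reaches its middle outcome in the target. Keep the second half if so, and the first half otherwise. Return the remaining flip.
3. If the answer is yes, repeat the following *round*.
   - Call an outcome $w$ *likely* if $w\leadsto_M v$ for more than half of the networks $M\in V$.
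   - Starting from $u$, follow flips of $N$ to likely outcomes for as long as possible. Let $w$ be the last outcome.
   - Ask whether $w\leadsto v$, and whether $w'\leadsto v$ for each $w'$ with $w\to_N w'$.
   - If the first answer is yes and all the others are no, go to Step 4.
4. Go through the variables that $N$ cannot flip at $w$, beginning with those in $K$. For each, ask whether changing it at $w$ is an improvement. At the first yes, add the variable to $K$ and return that swap.

**Lemma 2.** If $N$ is acyclic and $(u,v)$ is a counterexample to $N$, then Step 2 or Step 4, when reached, returns a swap counterexample.

*Proof.* In Step 2, transitivity preserves the property that the first outcome does not reach the last one in the target. The returned flip of $N$ is thus a negative counterexample.

In Step 4 we have $u\leadsto_N w$ but not $u\leadsto_N v$, so $v$ is neither $w$ nor an $N$-successor of $w$. Since $w\leadsto v$, there is a target flip $w\to w''$ with $w''\leadsto v$. By the answers of the last round, it is not a flip of $N$. The scan therefore receives a yes. By Lemma 1 applied to $N$, the swap it returns is a positive counterexample. □

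**Lemma 3.** Over the whole run, Localize asks $O(mn+m^2s)$ membership queries.

*Proof.* There are at most $s$ calls. An improving sequence of $N$ has fewer than $2^m$ flips, so Steps 1 and 2 cost at most $m+1$ queries per call.

A round of Step 3 costs at most $m+1$ queries. The outcome $u$ is likely, because $u\leadsto v$ is a recorded answer. The walk terminates because $N$ is consistent. At its end, $w$ is likely and its successors are not. Hence a round that does not lead to Step 4 removes at least half of $V$.

For a given $\ell$, this happens at most $\ell+1$ times. Once $\ell\ge\ell^*$, the set $V$ contains $N^*$ and $\ell$ is never doubled again. There are consequently $O(\ell^*+s)$ rounds in total.

Step 4 costs at most $m$ queries if it stops within $K$. Otherwise it costs at most $n$ and adds a relevant variable to $K$, which can happen only $m$ times.

The total is $O(m\ell^*+ms+mn)=O(m^2\log n+m^2s+mn)$. Finally, $m^2\log n\le m^3+m\log^2n=O(m^2s+mn)$. □

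The set $V$ need not be stored, since its members can be enumerated and dominance can be tested in polynomial space. Likewise, the sequence in Step 2 can be regenerated on demand, by always taking the first flip after which $v$ remains reachable in $N$. Together with Fact 1, this gives our main result.

**Theorem 1.** Every acyclic CP-net can be identified from arbitrary counterexamples with at most $s+1$ equivalence queries and
$$e\lceil\log n\rceil+O(mn+m^2s)=O(ns+s^3)$$
membership queries. The learner is deterministic, uses polynomial space, and proposes only acyclic networks of size at most $s$. On a run in which all counterexamples are swaps, it takes polynomial time and asks at most $e\lceil\log n\rceil$ membership queries.

### 4.2. Learning in Polynomial Time

Let $L$ be the length of a longest improving sequence of the target. When $L$ is small, a different conversion is computationally efficient. It never tests dominance in the hypothesis.

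**Lemma 4.** A counterexample to a hypothesis $N$ of Fact 1 can be converted into a swap counterexample in time polynomial in $n$, $s$ and $L$.

*Proof.* One query gives the sign of the counterexample $(u,v)$. Suppose that it is positive. From any $w\ne v$ with $w\leadsto v$, at most $2n$ queries find a flip $w\to w'$ with $w'\leadsto v$. After at most $L$ steps we have a target sequence from $u$ to $v$. One of its flips is not a flip of $N$, and we return it.

Suppose that it is negative. Then some rule of $N$ allows a flip that the target does not. For $\kappa=1,2,\dots$, we test each rule of $N$ at each outcome of $U_\kappa$, after overwriting that outcome with the parent assignment of the rule. We stop at the first flip that the target rejects.

To bound $\kappa$, take a faulty rule on $x$ with parent assignment $t$. Let $Q$ be the set of target parents of $x$ not assigned by $t$. In the context $t$, the target allows the flip for at most $r$ assignments to $Q$, and not for all of them. Put $\kappa_0=\lfloor\log r\rfloor+1$.

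If $|Q|\le\kappa_0$, some assignment to $Q$ forces rejection. Otherwise, fix any $\kappa_0$ variables of $Q$. As $2^{\kappa_0}>r$, some assignment to them extends to no allowed assignment, and so forces rejection. In both cases the search stops with $\kappa\le\min(n,\kappa_0)$, and Fact 2 bounds its time. □

Between two flips of a variable, one of its parents must change. By induction in topological order, the number of flips of $x$ in a sequence is at most the number of directed paths ending at $x$, including the trivial path. Thus $L\le m^2$ if any two nodes are joined by at most one directed path. Similarly, $L\le m^{D+1}$ if the *depth*, the largest number of edges on a path, is at most $D$.

**Theorem 2.** Acyclic CP-nets can be identified from arbitrary counterexamples with $s+1$ equivalence queries, in time polynomial in $n$, $s$ and $L$. In particular, polytrees and networks of bounded depth are learnable in polynomial time, whatever their in-degree.

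## 5. Learning Complete CP-nets and CP-nets of Small In-degree

In this section the target is either acyclic, or complete and consistent. Let $k$ be the larger of 1 and its maximum in-degree. The learner does not know $k$.

Here we do not localize a counterexample. We only infer from it that a relevant variable is missing or that our estimate of $k$ is too small.

Let $F_x(w)\in\{\text{rise},\text{fall},\text{none}\}$ be the entry of the target table of $x$ in the context $w$. By Lemma 1, two swap queries evaluate it. Suppose that $F_x(w)\ne F_x(w')$, and choose a direction on which the answers differ. Binary search through the hybrids of $w$ and $w'$ then finds a parent of $x$ on which they differ, using $\lceil\log n\rceil$ queries. This is the routine SearchParent of [14].

**Algorithm Grow.** Start with $W=\varnothing$, $\kappa=1$, and $P(x)=\varnothing$ for every $x$. Store all answers and repeat the following steps.

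1. Keep $F_x$ evaluated on $U_\kappa$ for every $x\in W$. While two outcomes of $U_\kappa$ agree on $P(x)$ but differ under $F_x$ for some $x\in W$, find a new parent of $x$ and add it to $P(x)$ and to $W$.
2. If some $|P(x)|>\kappa$, increase $\kappa$ by one and return to Step 1.
3. Form the network $N$ on $W$ with parent sets $P(x)$, reading its tables from the values of $F_x$ on $U_\kappa$. Ask an equivalence query, and stop if it succeeds.
4. If the two outcomes of the counterexample differ on variables outside $W$, add these to $W$. Otherwise increase $\kappa$ by one.

Steps 1 and 2 ensure that the tables of Step 3 are well defined.

**Lemma 5.** The set $W$ contains only relevant variables, and $\kappa$ never exceeds $k$.

*Proof.* Step 1 adds only true parents. A counterexample whose outcomes differ outside $W$ is not entailed by $N$. It is therefore positive, and the variables on which its outcomes differ are relevant.

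Suppose that $\kappa=k$. Step 2 cannot increase $\kappa$. Every assignment to the true parents of $x$ occurs in $U_k$, so the table of each $x\in W$ computes $F_x$ exactly. All flips of $N$ are thus target flips, and any counterexample $(u,v)$ is positive.

Take a target sequence from $u$ to $v$ and delete its flips outside $W$. For $x\in W$, the function $F_x$ depends only on $P(x)\subseteq W$, so what remains is an improving sequence of $N$. If $u$ and $v$ agreed outside $W$, it would end in $v$, a contradiction. Hence Step 4 does not increase $\kappa$ either. □

There are at most $m+k-1$ counterexamples. Each $F_x$ is evaluated once per outcome of $U_k$, and each binary search finds a new edge. For a complete target we also have $2^k\le\max(2,s)$.

**Theorem 3.** Every CP-net that is acyclic, or complete and consistent, can be identified from arbitrary counterexamples with at most $m+k$ equivalence queries and
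$$2m|U_k|+e\lceil\log n\rceil$$
membership queries, all on swaps, in time polynomial in $n$, $s$ and $2^k$. In particular:

- complete consistent CP-nets, cyclic or not, are learnable in polynomial time with $s^{2+o(1)}\log n$ queries;
- acyclic CP-nets of in-degree $O(\log s)$ are attribute-efficiently learnable in polynomial time.

For $k=1$ the bounds are $m+1$ and $4m+e\lceil\log n\rceil$, which are those of [14, Theorem 4]. The hypotheses are acyclic if the target is acyclic, and complete if the target is complete. For a cyclic target, an intermediate hypothesis may be inconsistent. If a bound on $k$ is known, starting $\kappa$ at that bound avoids this, since all hypotheses then allow only target flips.

## 6. Lower Bounds

Theorem 1 is not attribute-efficient, assumes acyclicity, and does not promise polynomial time. We show that each limitation is necessary, the last under a cryptographic assumption. Membership queries may use arbitrary pairs, and hypotheses may be cyclic. Learners are deterministic in Sections 6.1 and 6.2, and may be randomized in Section 6.3.

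### 6.1. Dependence on the Number of Attributes

We hide several copies of the detour of Example 1 among irrelevant variables.

**Theorem 4.** Let $2\le k\le\log n$ and $1\le h\le n/(4k)$. Identifying acyclic CP-nets of depth two and size $O(hk\log 2h)$ requires at least $h2^{k-2}$ queries, even if every counterexample differs in at most two variables.

*Proof.* Set aside a variable $a$ that rises unconditionally, variables $x_1,\dots,x_h$, and $\lceil\log h\rceil$ *selectors* that have no rules and can encode an index $g\le h$. The remaining variables, at least $3n/4$ of them, form the *pool*.

A target is given by disjoint $k$-subsets $Y_g$ of the pool and assignments $p_g$ to $Y_g$. Its other rules apply only when the selectors encode $g$:

- each $y\in Y_g$ may move to $p_g(y)$ if $a=0$, and away from $p_g(y)$ if $a=1$;
- $x_g$ may rise if $Y_g$ has the value $p_g$.

The size and depth are as stated. In the context $g$, raising both $a$ and $x_g$ is an improvement in every target: move $Y_g$ to $p_g$, raise $x_g$, raise $a$, and restore $Y_g$.

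For each $g$ the adversary keeps a list of *exclusions*. An exclusion is either a pool variable that must lie outside $Y_g$, or an outcome that must not extend $p_g$. The index is *open* until its list has $2^{k-2}\le n/4$ entries. The adversary then fixes $Y_g$, avoiding the excluded variables and the sets already fixed, and fixes an admissible $p_g$. There is always room for $Y_g$, and there are at least two choices for $p_g$.

Consider a membership query $(u,v)$. Its answer is already determined unless the selectors of $u$ and $v$ encode the same open index $g$. In that case the adversary proceeds as follows.

- If $u$ and $v$ differ on a pool variable, it answers no and excludes that variable.
- If they agree on the pool and on $a$, and $x_g$ rises, it answers no and excludes $u$. This is correct because, while $a$ is constant, a pool variable that moves cannot return.
- Otherwise it answers yes exactly when $a$ rises, $x_g$ does not fall, and the other $x_{g'}$ are unchanged. This is correct for every target.

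For an equivalence query, it picks an open index $g$. If the hypothesis can flip a selector, it returns such a flip. Otherwise, if the hypothesis lets $x_g$ rise at some outcome $w$ in the context $g$, it returns this flip and excludes $w$. Otherwise it returns a pair in the context $g$ in which only $a$ and $x_g$ rise. This is a positive counterexample.

Each query adds at most one exclusion. After fewer than $h2^{k-2}$ queries some index is open, and two inequivalent targets agree with all the answers. □

Now set $k=\lfloor\log n\rfloor$, and take $h=1$ or $h=\Theta(s/\log^2n)$.

**Corollary 1.** Acyclic CP-nets of size $O(\log n)$ require $n/8$ queries, so the class is not attribute-efficiently learnable from arbitrary counterexamples. For a suitable constant $C$ and $C\log n\le s\le n$, those of size at most $s$ require $\Omega(ns/\log^2n)$ queries. Theorem 1 is thus optimal within a factor $O(\log^2n)$ for $C\log n\le s\le\sqrt n$.

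For $h=1$ the in-degree is $k$, so the exponential dependence on $k$ in Theorem 3 is also necessary.

### 6.2. Cyclic CP-nets

In a cyclic network with incomplete tables, a swap can be entailed through a detour. We use detours to conceal a table wherever a membership query would be informative. The counting then follows the approximate fingerprint method [3], as applied in [14, Theorem 1].

**Theorem 5.** For every $t\ge2$ there is a family of consistent CP-nets, with $O(t^3)$ variables and size $O(t^3)$, such that any learner whose hypotheses and output have fewer than $2^{t-1}$ rules needs at least $t^{\lfloor\log t\rfloor}$ queries. This holds even if all counterexamples are swaps.

*Proof.* Take variables $y_1,\dots,y_{t^2}$ without rules. Build an AND/OR circuit over their literals, of fan-in two and size $O(t^3)$, as follows. It first computes $T=$ "at least $t$ of the $y_i$ are 0". It then computes the gates $T\wedge y_i$, and finally their disjunction $g$.

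Make each gate a variable, and add a variable $x$. A gate may rise if $x=0$ and its operation gives 1 on the current values of its inputs. It may fall if $x=1$. In the network $N_S$, the variable $x$ may rise if $g=1$ or if $y_i=1$ for some $i\in S$.

Each $N_S$ is consistent, because $x$ never falls and the gates move in one direction while $x$ is constant. The targets are the $N_S$ with $|S|=k=\lfloor\log t\rfloor$. Write $N_{\rm all}$ for the network in which $S$ contains all indices.

*On any given pair, fewer than a fraction $t^{-k}$ of the targets disagree with $N_{\rm all}$.* We may assume that the two outcomes have the same part $y$. If $y=0$, or if $y$ has a 1 in $S$, the two networks have the same flips. If $y\ne0$ has at least $t$ zeros, then $N_S$ simulates any rise of $x$: it raises gates until $g=1$, raises $x$, and lowers the gates it raised. Disagreement therefore requires that $y$ have fewer than $t$ zeros and that $S$ lie among them. The fraction of such $S$ is at most $\binom{t-1}{k}/\binom{t^2}{k}<t^{-k}$.

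*A network $H$ that agrees with $N_{\rm all}$ on all swaps has at least $2^{t-1}$ rules.* Every flip of either network is entailed by the other, so they have the same dominance relation. For $y$ with fewer than $t$ zeros, let $w(y)$ be the outcome with $x=0$ and all gates at their true values.

The only flip of $N_{\rm all}$ at $w(y)$ is the rise of $x$. No outcome lies strictly between its endpoints, so it is also a flip of $H$. Now replace $y$ by 0 in $w(y)$, keeping the gates. The gates $T\wedge y_i$ and all later gates are 0 and cannot rise, so $x$ can never rise. The table of $x$ in $H$ must distinguish these two outcomes.

If $x$ had fewer than $t$ parents among the $y_i$, choosing $y$ to vanish exactly on those parents would contradict this. So $x$ has at least $t$ such parents. All $2^{t-1}$ assignments to $t-1$ of them occur among the $w(y)$, and each needs its own rule.

The adversary answers according to $N_{\rm all}$. By the second claim it always has a swap counterexample, including one for the final output. By the first claim, $t^k$ such answers cannot eliminate every target. □

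**Corollary 2.** Consistent CP-nets are not learnable with polynomially many queries of polynomial size, even from swap counterexamples.

### 6.3. Running Time

Assume that one-way functions exist. By [11], there is then a polynomial-time map $G(z)=G_0(z)G_1(z)$ from $\lambda$ bits to $2\lambda$ bits whose output on a uniform input is indistinguishable from uniform in probabilistic polynomial time.

We construct a public acyclic network $M$ and add one rule that contains a secret $z$. As in [9], the secret labels the root of a binary tree, and $G$ gives the labels of the children of each node. Queries will disclose these labels only in post-order, so that the root comes last.

#### The clock

Let $d=\lambda\ge3$. A *node* is a nonempty binary string of length at most $d$, and each node has ten *slots*. The *span* of a node $\nu$ consists, in order, of its slots 1–5, the spans of $\nu0$ and $\nu1$ if $|\nu|<d$, and its slots 6–10. The *schedule* is the span of 0 followed by the span of 1.

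**Lemma 6.** There is an acyclic CP-net of size $O(d)$, with distinguished variables $c_1,\dots,c_d$ and a distinct state for each slot, such that:

1. the state of each slot reaches the state of the next;
2. for a fixed slot number, the states of the nodes of length $j$ agree except on $c_1,\dots,c_j$, which spell the node;
3. dominance is decidable in time polynomial in $d$.

*Proof.* Block $j$ consists of $c_j$ and ten more bits. It is at *position* $i$ if these bits read $1^i0^{10-i}$. Block 1 is always *enabled*, and block $j+1$ is enabled when block $j$ is at position 5. In an enabled block, $c_j$ may rise, and the other bits may rise if $c_j=0$ and fall if $c_j=1$. In a disabled block, every variable may fall. All tables have constant size.

In the states of a node $\nu$ of length $j$, we have $c_1\cdots c_j=\nu$, the earlier blocks are at position 5, and the later blocks are zero. Block $j$ takes the ten positions other than 5, in increasing order if $c_j=0$ and in decreasing order otherwise. This gives (2).

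For (1), move block $j$ one position at a time. On reaching position 5, if $j<d$, run through the span of $\nu0$, raise $c_{j+1}$, and run through the span of $\nu1$. After leaving position 5, clear block $j+1$.

For (3), fix two states. Let $a_j$ be the largest number of times that the signal "block $j$ is at position 5" can change while blocks $1,\dots,j$ go from the first state to the second. Put $a_0=0$, and reject if some initial group of blocks cannot make the transition.

Block $j+1$ sees the earlier blocks only through this signal. The initial value of the signal is known, and additional changes do no harm because a block may stay idle. Hence $a_{j+1}$ is the maximum weight of a path through $a_j+1$ alternating copies of two fixed acyclic graphs on $2^{11}$ vertices. Repeated squaring of $(\max,+)$ matrices computes it. Since $a_j<2^{11j}$, the time is polynomial. □

All other variables will move only when the clock is in the state of a slot. Given outcomes $u,v$ whose clock parts are related by $\leadsto$, the slots lying between these parts form an interval $I$ of the schedule, possibly empty. The clock can visit all of them in order. It cannot visit any other slot or use another order. Binary search finds $I$ in polynomial time. A dominance question thus reduces to asking what the other variables can do during $I$.

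#### The registers

Write $G$ as a monotone circuit of fan-in two with input wires $(i,b)$ and output wires $(h,i,b)$, where $h,b\in\{0,1\}$. When exactly the inputs $(i,z_i)$ are 1, the output $(h,i,b)$ is 1 if and only if $G_h(z)_i=b$. This is the usual dual-rail form.

There is one *top register*, of level 2, and there are *lower registers* $R_{j,0},R_{j,1}$ at each level $3\le j\le d$. A register of level $j$ has a variable for each wire, two $\lambda$-bit *words* $A$ and $B$, and one *flag* for each of the following clauses:

- for an AND gate, "if both inputs are 1, so is the gate";
- for each input of an OR gate, "if this input is 1, so is the gate";
- if $j<d$, three clauses for each output $(h,i,b)$, saying that if it is 1 then, in $R_{j+1,h}$, respectively $A_i=b$, $B_i=b$, and input $(i,b)$ is 1.

A register *shows* $z$ if $A=B=z$ and all inputs $(i,z_i)$ are 1. The content $[z]$ has $A=B=z$, all flags 1, and the wires evaluated on $z$. For $j<d$, the clauses give the following property.

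> $(*)$ If a register shows $z$ and its clauses hold, then $R_{j+1,h}$ shows $G_h(z)$ for both $h$. Conversely, if these two registers show these values and the wires are those of $[z]$, all the clauses hold.

Node 00 *owns* the top register. A node that begins with 0, has length $j\ge3$ and ends in $h$ owns $R_{j,h}$. We write $R_\nu$ for the register owned by $\nu$. The nodes beginning with 00 are called *real*. The register of a real node may move in the following *active* slots of that node.

| Slot | Allowed moves |
|---|---|
| 1 | Every variable may fall; word bits only while all flags are 0. |
| 2 | Every variable may rise; word bits only while all flags are 0. |
| 6, 7 | Flags may fall. Wires and bits of $A$ may fall in slot 6 and rise in slot 7; bits of $A$ only while all flags are 0. |
| 8, 9 | A flag may rise if its clause holds. Bits of $B$ may fall in slot 8 and rise in slot 9, only while all flags are 1. |

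For the owners below 01, only slots 1 and 2 are active, with the same moves. These two slots together can turn any content into any other.

The second half of the schedule mirrors the first. Slot $i$ of $\nu$ corresponds to slot $11-i$ of the complement of $\nu$, and every move is reversed. This half uses the same top register and fresh copies of the lower registers.

This defines $M$. It is acyclic: put the clock first and then the registers by decreasing level, each in the order wires, flags, words.

The network also has polynomial size. A variable of level $j$ reads the whole clock except $c_3,\dots,c_{j-1}$, so by Lemma 6(2) its active slots form a constant number of clock patterns. Besides the clock, a flag reads a constant number of variables. A word bit reads all the flags of its register, but needs only one rule per clock pattern.

#### Deciding dominance in the public network

Let $I$ be an interval in the first half, with first slot $\tau$. A node is *tracked* if it owns a register and the span of its parent contains $\tau$. Tracked nodes own distinct registers. The *snapshot* of a tracked node is the content of its register after those slots of $I$ that do not come after its span.

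**Lemma 7.** Fix initial contents $u$, and prescribe the final contents of any subset of the registers. One can construct in polynomial time a CNF whose models project exactly onto the tuples of snapshots achievable during $I$ under this prescription. The CNF is Horn when each word bit is represented by the variable "this bit differs from its value in $u$".

*Proof.* Call a sequence of consecutive active slots of a register *plain* if it is empty or begins with slot 1. What a plain sequence can do is independent of the other registers:

- the empty sequence changes nothing;
- slot 1 alone can lower any bits, provided that the words stay fixed unless all final flags are 0;
- a longer plain sequence can produce any content.

The active slots in $I$ of a register with no tracked owner form a plain sequence, because none of its owners has a span containing $\tau$. The register of a tracked node has no active slot in $I$ before the span of that node, and its slots after the span form a plain sequence. Prescribed final contents therefore yield only constant tests and unit clauses on the snapshots.

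Let $J$ be the sequence of active slots of a tracked node $\nu$ that lie in $I$. If $J$ is plain, the list above describes the snapshot by Horn clauses. Otherwise $J$ is a consecutive part of $(2,6,7,8,9)$, and the span of $\nu$ contains $\tau$. The children of $\nu$, if any, are then tracked, and their registers hold their snapshots during slots 8 and 9.

Call the rise of a wire *early* if $2\in J$. Call the rise of a word bit early if, in addition, all flags of $R_\nu$ are 0 in $u$. Introduce variables $\alpha,\beta$ and impose the following conditions on the snapshot.

1. A wire or word bit keeps its value from $u$, unless its change is early or the slot among 6–9 that allows this change lies in $J$.
2. A change of $A$ that is not early implies $\alpha$. A change of $B$ that is not early implies $\beta$.
3. If $\beta$ holds, every flag is 1.
4. If $J$ misses $\{6,7\}$, every flag that is 1 in $u$ stays 1.
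5. For a flag $f$ with clause $C$, we require $f\wedge\alpha\Rightarrow C$. If $f$ is 0 in $u$ and $2\notin J$, we also require $f\Rightarrow C$. Here $C$ is evaluated on the snapshots, and is replaced by false if $J$ misses $\{8,9\}$.

Each $C$ is an implication from a conjunction of wires to one literal, so all these conditions are Horn.

For necessity, let $\alpha$ mean that $A$ moves in slot 6 or 7, and let $\beta$ mean that $B$ moves in slot 8 or 9. Conditions 1–4 follow from the table of moves. In both situations of Condition 5, the flag must rise in slot 8 or 9. At that time the wires and the children's registers already hold their snapshot values.

For sufficiency, perform the following operations in the slots that are present. In slot 2, make the early changes and then raise the flags that are 1 in the snapshot. In slots 6 and 7, lower all flags if $\alpha$ holds, and otherwise those that are 0 in the snapshot; then finish the wires and $A$. In slots 8 and 9, raise the missing flags, which Condition 5 permits; then finish $B$, which Condition 3 permits. Conditions 1, 4 and 5 ensure that every slot needed is present. □

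**Lemma 8.** Dominance in $M$ is decidable in polynomial time.

*Proof.* If $I$ is empty, no register can move. If $I$ lies in one half, the lower registers of the other half cannot move, and we apply Lemma 7, reversing time for the second half.

Suppose that $I$ meets both halves. Each lower register is idle in one half, so its content at the midpoint is known. Apply Lemma 7 forwards from $u$ and backwards from $v$ with these contents prescribed, and identify the two snapshots of the top register.

The two formulas share only this snapshot. They represent it in the same way except for its word bits, which occur only in unit clauses and in Condition 2. Fixing the variables $\alpha,\beta$ of the top register on both sides turns all these occurrences into unit clauses. At most sixteen Horn satisfiability tests therefore decide the question. □

#### The secret rule

Let $N_z$ extend $M$ by a variable $x$ with a single rule: $x$ may rise when the clock is in the last slot of node 0 and the top register holds $[z]$.

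Label the real nodes by $z_{00}=z$ and $z_{\nu h}=G_h(z_\nu)$. List them in post-order as $\pi_1,\pi_2,\dots$. An outcome *exposes* a real node $\pi$ if one of its words is the label of a real prefix of $\pi$, possibly $\pi$ itself.

**Lemma 9.** Let $\pi_i\ne00$. There is a polynomial-time algorithm that, given the labels of $\pi_1,\dots,\pi_i$, correctly decides $u\leadsto_{N_z}v$ whenever neither $u$ nor $v$ exposes $\pi_i$.

*Proof.* If $x$ is unchanged, use Lemma 8. If it falls, answer no. If it rises, $I$ must contain the last slot of node 0, and the top register must hold $[z]$ there.

By the mirror symmetry, we are left with two independent questions of the following form. Starting from $u$ at a slot $\tau$ of the first half, can we reach the end of that half with $[z]$ in the top register and prescribed contents in the lower registers?

If $\tau$ precedes the span of 00, the answer is yes. If it follows that span, the answer is no, because the top register cannot move and its words differ from $z$. Otherwise the whole span of 01 is still available. It can give the lower registers any contents, so only the top register matters.

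Call a real node $\nu$ whose span contains $\tau$ *good* if $R_\nu$ can show $z_\nu$ at the end of that span. If $z_\nu$ is known, Lemma 7 with additional unit clauses decides this. For a proper prefix $\nu$ of $\pi_i$, we claim:

- (a) if $\tau$ is one of slots 1–5 of $\nu$, then $\nu$ is good;
- (b) if $\tau$ lies in the span of $\nu0$, then $\nu$ is good if and only if $\nu0$ is good;
- (c) if $\tau$ lies in the span of $\nu1$, then $\nu$ is good if and only if $R_{\nu0}$ shows $z_{\nu0}$ in $u$ and $\nu1$ is good;
- (d) if $\tau$ is one of slots 6–10 of $\nu$, then $\nu$ is not good.

Under the stated conditions in (a)–(c), both children can be made to show their labels, since a child whose whole span is available can take any content. By $(*)$, slots 6–9 then bring $R_\nu$ to exactly $[z_\nu]$.

Conversely, suppose that $\nu$ is good in one of cases (b)–(d). Slots 1 and 2 of $\nu$ have passed, and both words of $R_\nu$ differ from $z_\nu$ in $u$. So $A$ must move while all flags are 0, and $B$ must move later while all flags are 1. Every flag rises in between, so every clause holds. By $(*)$, both children show their labels. This proves necessity in (b) and (c). In (d), the children would show their labels already in $u$. One of them is a prefix of $\pi_i$, so $u$ would expose $\pi_i$.

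It remains to decide whether 00 is good, which we do by descending towards $\pi_i$. In case (b), either $\nu0$ is a proper prefix of $\pi_i$ and we continue, or its label is known. In case (c), if $\nu0$ is a prefix of $\pi_i$, we answer no because $u$ does not expose $\pi_i$. Otherwise $z_{\nu0}$ is known and can be checked, and $\nu1$ is $\pi_i$ or a proper prefix of it. The descent has at most $d$ steps. □

**Theorem 6.** If one-way functions exist, no randomized algorithm running in time polynomial in $n$ and $s$ identifies all acyclic CP-nets from arbitrary counterexamples with probability at least $1/2$. This holds even if every counterexample differs in at most two variables.

*Proof.* Choose $z$ uniformly. Let $u^\circ$ be the zero outcome, and obtain $v^\circ$ from it by raising $c_1$ and $x$. Their clock parts are the first and last slots of the schedule. In every $N_z$ we have $u^\circ\leadsto v^\circ$: build $[z]$ in slot 2 of node 00, raise $x$ at the midpoint, and clear the top register in the mirror slot.

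The teacher answers equivalence queries as follows. If the hypothesis has no rule on $x$, it returns $(u^\circ,v^\circ)$. Otherwise it selects, by a fixed efficient method, a flip of $x$ allowed by the hypothesis. If this is not a target flip, it is a negative counterexample by Lemma 1, and the teacher returns it. In the remaining case, the teacher returns any swap counterexample, or accepts if there is none.

Suppose that a learner succeeds against this teacher. Count its output as a last equivalence query, and let $q=q(\lambda)$ be a polynomial bound on its running time and number of queries. For large $\lambda$, none of $\pi_1,\dots,\pi_q$ is 00.

Call the $i$th query *revealing* if an outcome of its pair, or of its selected flip, exposes $\pi_i$. Every target flip of $x$ contains the word $z$, so a correct hypothesis is revealing. By Lemma 9 and the description of the teacher, an $i$th query that is not revealing can be answered efficiently from the labels of $\pi_1,\dots,\pi_i$.

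Now choose $i\le q$ uniformly, and suppose that we are given the labels of $\pi_1,\dots,\pi_{i-1}$. Simulate the learner up to its $i$th query, for at most $q$ steps. With probability at least $1/(2q)$, this is the first revealing query, and the simulation has been exact. Guess the exposing word and the prefix that it labels, and apply $G$ down to $\pi_i$. This computes the label of $\pi_i$ with probability $\Omega(1/(qd^2))$.

Every node before $\pi_i$ is a proper descendant of $\pi_i$, or lies in the subtree of the left sibling of a prefix of $\pi_i$. Replace the outputs of $G$ by uniform strings, one level at a time, along the path from 00 to the parent of $\pi_i$. As in [9], this changes the success probability only negligibly.

The labels of $\pi_i$ and of those siblings are now independent and uniform. Our algorithm thus recovers a uniform seed from at most its image under $G$ and independent randomness, with non-negligible probability. A uniform string of $2\lambda$ bits has a preimage with probability at most $2^{-\lambda}$, so this distinguishes the output of $G$ from uniform, a contradiction. □

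## 7. Discussion

Acyclic CP-nets can be identified with polynomially many queries whatever counterexamples the user supplies. For complete consistent networks, neither swaps nor acyclicity are needed for attribute-efficient learning in polynomial time. With incomplete tables both assumptions matter. Allowing two attributes to differ in a counterexample rules out attribute efficiency and, if one-way functions exist, polynomial time. Allowing cycles rules out polynomial query complexity.

### 7.1. Related Work

The closest work is that of Koriche and Zanuttini [14]. Their swap learner is a subroutine in Section 4. Their learner for trees, which collects the variables that differ in a counterexample and then their ancestors, is the model for Algorithm Grow. Chevaleyre et al. [7] survey passive and active learning of CP-nets.

Alanazi, Mouhoub and Zilles [1] study the VC and teaching dimensions over swaps, and use universal sets to learn acyclic networks of bounded in-degree from membership queries alone. Their algorithms need no counterexamples, but are not attribute-efficient. Universal sets had been used to find relevant variables by Damaschke [8]. Section 5 combines this tool with a test showing when the estimated in-degree is too small.

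Step 3 of Localize follows the halving principle [2, 15] and its combination with small certificates, due to Hegedüs [12] and to Hellerstein et al. [13]. The certificate supplied here is the endpoint of a walk in the hypothesis together with its successors. Its size does not depend on the length of the walk.

Angluin and Kharitonov [4] established cryptographic limits on learning with membership queries. Blum [5] used the tree of [9], disclosed in a controlled order, to separate learning models. Section 6.3 enforces such an order through the dominance relation of an acyclic CP-net. Goldsmith et al. [10] showed that dominance in general CP-nets is PSPACE-complete. Our lower bounds do not rely on the hardness of dominance.

### 7.2. Extensions and Open Problems

*Tight bounds.* We do not know whether the term $s^3$ of Theorem 1 is necessary, or whether the $s^{2+o(1)}\log n$ queries of Theorem 3 can be reduced to $O(s\log n)$.

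*Other hypotheses.* The adversaries of Section 6 use the fact that hypotheses are CP-nets with explicit tables. Richer hypothesis languages may behave differently.

*Consistency.* It remains open whether complete cyclic networks can be learned attribute-efficiently in polynomial time using only consistent hypotheses, when no bound on the in-degree is given.

## References

[1] E. Alanazi, M. Mouhoub, and S. Zilles. The complexity of exact learning of acyclic conditional preference networks from swap examples. *Artificial Intelligence*, 278, 2020. arXiv:1801.03968.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[3] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[4] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2), 1995.

[5] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23(5), 1994.

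[6] C. Boutilier, R. Brafman, C. Domshlak, H. Hoos, and D. Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research*, 21:135–191, 2004.

[7] Y. Chevaleyre, F. Koriche, J. Lang, J. Mengin, and B. Zanuttini. Learning ordinal preferences on multiattribute domains: The case of CP-nets. In *Preference Learning*. Springer, 2010.

[8] P. Damaschke. Adaptive versus nonadaptive attribute-efficient learning. *Machine Learning*, 41(2), 2000.

[9] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4), 1986.

[10] J. Goldsmith, J. Lang, M. Truszczyński, and N. Wilson. The computational complexity of dominance and consistency in CP-nets. *Journal of Artificial Intelligence Research*, 33:403–432, 2008.

[11] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4), 1999.

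[12] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT*, 1995.

[13] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5), 1996.

[14] F. Koriche and B. Zanuttini. Learning conditional preference networks. *Artificial Intelligence*, 174(11):685–703, 2010.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[16] M. Naor, L. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *Proceedings of FOCS*, 1995.
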